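\documentclass[11pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\BSR}{\mathrm{BSR}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Best Subset Degrees of Freedom:\\ Prescribing the Whole Path on a Fixed Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The effective degrees of freedom of best subset regression is known to be non-monotone in the subset size in some examples, and unbounded at a single size. We determine how irregular the whole path can be. Fix any $p$ linearly independent predictors and any noise distribution with a density, mean zero and covariance $\sigma^2I$. For any numbers $d_k>k$, $1\le k<p$, some coefficient vector gives the best subset of size $k$ exactly $d_k$ degrees of freedom, for all $k$ at once. Under Gaussian noise no other paths occur, and we find the signal-to-noise ratio that a path requires, up to constants depending on the design. The existence result extends to almost every design with more predictors than observations, for sizes below the sample size, but not to every such design. The proof is topological and rests on a simultaneous form of the Motzkin--Bunt theorem for subset models.
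\end{abstract}

\section{Introduction}\label{intro}

Consider a linear model $y=X\beta+\sigma\eps$ with standard Gaussian errors and $p=15$ linearly independent predictors. For each $k$, best subset regression ($\BSR_k$) returns the least squares fit $\hat y$ on the $k$ predictors that leave the smallest residual sum of squares (RSS). Let $d_k=\sigma^{-2}\sum_i\cov(y_i,\hat y_i)$ be its effective degrees of freedom (DF) in the sense of \citet{Efron}. We call $(d_1,\dots,d_p)$ the \emph{DF path}. It ends at $d_{15}=15$. What can it do before then?

Here are three candidates. The first is flat, with $d_k=15$ for every $k$. The second decreases throughout, with $d_k=30-k$. The third has $d_k=10^6$ at even $k$ and $d_k=k+10^{-6}$ at odd $k<15$.

One might expect such paths to need a contrived design, if they occur at all. The fits at neighboring sizes search nested models using the same data, so it seems that instability at one size should carry over to the next. In fact all three paths occur, exactly, for \emph{every} choice of the 15 independent predictors. Only $\beta$ has to be chosen.

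\subsection{Degrees of Freedom at One Subset Size}

Our starting point is the paper of \citet{JFH}. They sketch the path that intuition suggests, increasing and lying between $k$ and $p$, and refute it in two ways. By trying several pairs $(X,\beta)$ they find one whose simulated path rises above $p$. They also show that the DF of projection onto a closed non-convex set diverges as $\sigma\to0$ when the mean has two nearest points in the set. Such a mean exists by the theorem of \citet{Bunt} and \citet{Motzkin}. This argument treats one model at a time, and the mean it supplies depends on $k$. \citet{KR} found independently that monotonicity can fail for convex methods too.

The other work closest to ours assumes Gaussian noise. \citet{Ye} computed the DF of $\BSR_k$ for orthogonal predictors and no signal. \citet{Tib} gave an exact formula for the Lagrange form with orthogonal predictors, and it displays non-monotonicity as well. \citet{HS} wrote the DF of any projection as an expected divergence plus an integral against a positive measure, and deduced that searching over subsets adds to the DF. \citet{MH} expressed the added term through boundary integrals. \citet{TR} proved that the Lagrange form has at most $3.29p$ DF, in contrast to the constrained form studied here. To our knowledge, the joint range of $(d_1,\dots,d_p)$ has not been determined before, nor has it been shown that on a general design $d_1,\dots,d_{p-1}$ can all be large together.

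\subsection{Degrees of Freedom at All Sizes Together}

We show that, for any design of full column rank and any mean-zero noise with a density and covariance $\sigma^2I$, every sequence with $d_k>k$ for $k<p$ and $d_p=p$ is a DF path (Theorem~\ref{thm:path}). The signs of the coefficients can be prescribed too, as can the order in which the variables enter the best subsets of the mean. Under Gaussian noise these are the only paths, so the counterexamples of \citet{JFH} to the intuitive shape can be pushed exactly this far. In that case we also bound the required signal strength from above and below, with bounds that match up to design-dependent constants (Theorem~\ref{thm:gauss}).

When $p$ exceeds the sample size $n$, the values $d_1,\dots,d_{n-1}$ can be prescribed for almost every design. An icosahedral design with uniform noise shows that ``almost'' cannot be dropped (Proposition~\ref{prop:ico}).

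The question is modeled on results that prescribe the convergence curve of GMRES \citep{GPS} or the shape of a generalization curve in linear regression \citep{CMBK}. Those results construct the matrix or the feature distribution to suit the curve, whereas here the design is given. Topological methods have been used by \citet{Ellis} to show that statistical procedures must have singularities. We use one to make the singularities of many procedures meet.

\section{Preliminaries}\label{prelim}

Throughout, $y=\mu+\sigma\eps\in\R^n$, where $\eps$ has a Lebesgue density, $\E\eps=0$ and $\cov(\eps)=I$. The entries of $\eps$ need not be independent. The design $X$ has columns $x_1,\dots,x_p$. For a set $S$ of indices, $V_S$ is the span of the corresponding columns and $P_S$ is the orthogonal projection onto $V_S$. We write $[k]=\{1,\dots,k\}$.

A \emph{best $k$-subset} for a vector $v$ is a set $S$ of size $k$ maximizing $\|P_Sv\|$. The fit of $\BSR_k$ is $\pi_k(y)=P_{\hat S_k}y$, where $\hat S_k$ is a best $k$-subset for $y$, with ties broken lexicographically. It is a nearest point to $y$ in the model $\M_k=\bigcup_{|S|=k}V_S$. Since $\M_k$ is a cone,
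\begin{equation}\label{eq:df}
\DF(\mu,\sigma^2,\BSR_k)=D_k(\mu/\sigma),\qquad\text{where}\quad D_k(\mu)=\E\ip{\eps}{\pi_k(\mu+\eps)}.
\end{equation}
We therefore take $\sigma=1$ in all proofs. Put
\[
\kappa=\tfrac12\min_{\|v\|=1}\E|\ip{\eps}{v}|>0 .
\]

The following lemma says that the DF is large at a tie between distant fits, and close to $k$ far from any tie. Part (ii) is a non-asymptotic form of the mechanism found by \citet{JFH}.

\begin{lemma}\label{lem:basic}
The function $D_k$ has the following properties.
\begin{enumerate}
\item[(i)] It is continuous, and $D_k(\mu)\le 2n+\sqrt n\,\dist(\mu,\M_k)$.
\item[(ii)] If $a$ is a nearest point to $\mu$ in $\M_k$, then $\ip{\eps}{\pi_k(\mu+\eps)-a}\ge0$. If $a'$ is another, then $D_k(\mu)\ge\kappa\|a-a'\|$.
\item[(iii)] If $\dim V_S=k$ and $S$ is the only best $k$-subset throughout the open ball of radius $\delta$ about $\mu$, then
\[
|D_k(\mu)-k|\le\E\big[\|\eps\|(\|\mu\|+\|\eps\|)\,1\{\|\eps\|\ge\delta\}\big].
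\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $y=\mu+\eps$ and $\hat y=\pi_k(y)$.

(i) If $V_S\ne V_T$, then $\|P_Sv\|^2-\|P_Tv\|^2$ is a nonzero quadratic form in $v$, so its zero set is closed and null. Off the union of these sets, $\pi_k$ is locally a fixed linear map. Thus $\pi_k$ is almost surely continuous at $y$, and since $\|\hat y\|\le\|y\|$, dominated convergence gives continuity of $D_k$. For the bound, use $D_k(\mu)=\E\ip{\eps}{\hat y-\mu}$ together with
\[
\|\hat y-\mu\|\le\|\hat y-y\|+\|\eps\|\le\dist(\mu,\M_k)+2\|\eps\|.
\]

(ii) Adding the inequalities $\|y-\hat y\|^2\le\|y-a\|^2$ and $\|\mu-a\|^2\le\|\mu-\hat y\|^2$ gives $\ip{\eps}{\hat y-a}\ge0$. The same holds for $a'$, so
\[
D_k(\mu)\ge\E\max\{\ip{\eps}{a},\ip{\eps}{a'}\}=\tfrac12\E|\ip{\eps}{a-a'}|\ge\kappa\|a-a'\|.
\]

(iii) We have $D_k(\mu)-k=\E\ip{\eps}{(P_{\hat S_k}-P_S)y}$. The integrand vanishes when $\|\eps\|<\delta$, and a difference of two orthogonal projections has operator norm at most one.
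\end{proof}

\section{Two Examples}\label{examples}

By Lemma~\ref{lem:basic}, the place to look for an unusual path is near a mean whose best subset is tied at every size. With orthonormal predictors, equal coefficients give such a mean. The examples below show two difficulties that arise for other designs.

\subsection{Coinciding Ties Example}\label{ex:three}

Let $x_1=(1,0,0)^T$, $x_2=(0.6,0.8,0)^T$ and $x_3=(0,0,1)^T$, and let $\mu=X\beta$ with positive coefficients. The best single predictor corresponds to the largest of
\[
\beta_1+0.6\beta_2,\qquad \beta_2+0.6\beta_1,\qquad \beta_3 .
\]
The best pair omits the predictor corresponding to the smallest of
\[
0.8\beta_1,\qquad 0.8\beta_2,\qquad\beta_3 .
\]
Both sizes are tied at $\beta=(5,5,t)$ for every $t\in[4,8]$. When $4<t<8$, however, both ties are locally described by the one equation $\beta_1=\beta_2$, and we cannot move away from one tie while staying on the other. At $t=4$ we can: there the lead of $\{1\}$ is controlled by $\beta_1-\beta_2$, and that of $\{1,2\}$ by $0.8\min(\beta_1,\beta_2)-\beta_3$. So we need a simultaneous tie at which the leads can also be varied separately.

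\subsection{Icosahedral Example}

If $p>n$, there may be no useful simultaneous tie at all. Take the icosidodecahedron inscribed in the unit sphere of $\R^3$, and let the $p=15$ columns of $X$ consist of one vertex from each antipodal pair. We use three standard properties of this solid. Its symmetry group is transitive on its 30 vertices. Three of its vertices are mutually orthogonal. Its 60 edges form six regular decagons centered at the origin.

\begin{proposition}\label{prop:ico}
For this design, if the $\eps_i$ are independent and uniform on $[-\sqrt3,\sqrt3]$, then no $\mu$ has both $D_1(\mu)>1$ and $D_2(\mu)\ge12$. If instead $\eps$ is standard Gaussian, there is a constant $c>0$ such that $D_1(\mu)\ge2$ implies
\[
1+\|\mu\|\ge c\exp\{(D_2(\mu)-6)_+^2/12\}.
\]
\end{proposition}

\begin{proof}
We first show that any $v$ with two best $1$-subsets lies in $\M_2$. The functional $\ip{v}{\cdot}$ is maximized over the solid at two vertices, hence on a face containing an edge. So $v$ is orthogonal to that edge. Each side of a regular decagon is parallel to a diameter joining two of its vertices, so $v$ is orthogonal to a vertex. By transitivity, the plane orthogonal to any vertex is spanned by two columns. Thus $v\in\M_2$.

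Let $\delta=\dist(\mu,\M_2)$. The open ball of radius $\delta$ about $\mu$ is connected and contains no tie at size one, so Lemma~\ref{lem:basic}(iii) applies with $k=1$. Also $D_2(\mu)\le6+\sqrt3\,\delta$ by Lemma~\ref{lem:basic}(i).

For uniform noise $\|\eps\|\le3$, so $D_1(\mu)>1$ forces $\delta\le3$ and $D_2(\mu)\le6+3\sqrt3<12$. For Gaussian noise, bounding the indicator in (iii) by $e^{(\|\eps\|^2-\delta^2)/4}$ gives $|D_1(\mu)-1|\le C(1+\|\mu\|)e^{-\delta^2/4}$, and the second claim follows.
\end{proof}

\section{Geometric Picture}\label{geometry}

We allow the true coefficient vector to have any support size $s$ with $2\le s\le\min(n,p)$, and assume one of the following.
\begin{enumerate}
\item[(A)] Any $\min(p,2s-2)$ columns of $X$ are linearly independent.
\item[(B)] $p>n$, and $X$ lies outside the Lebesgue null set $\mathcal N_{n,p}$ defined in Appendix~B.
\end{enumerate}
Every design of full column rank satisfies (A) with $s=p$. If $p>n$, a design drawn from a distribution with a density satisfies (B) almost surely, and we may take $s=n$.

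Picture the simplex with vertices $x_1,\dots,x_s$. At each of its points, record for each $k<s$ the amount by which $[k]$ leads or trails its best competitor of size $k$. This maps the $(s-1)$-dimensional simplex into $\R^{s-1}$. In the interior the map depends on the design in a complicated way. On the boundary we know something that does not depend on the design: a face with $j$ vertices is fitted perfectly by those $j$ predictors. So inside that face the $j$th lead is nonnegative if the face is $[j]$, and negative otherwise.

This one sign per face turns out to force the map to have Brouwer degree $\pm1$. It therefore has a zero, which is a tie at all sizes.

\begin{theorem}\label{thm:tie}
Assume (A) or (B). Choose distinct indices $j_1,\dots,j_s$ and a sign for each, and put $S_k=\{j_1,\dots,j_k\}$. There is a $\beta$ with support $S_s$ and the chosen signs such that, for every $1\le k<s$, the mean $\mu=X\beta$ has at least two nearest points in $\M_k$, one of which is $P_{S_k}\mu$.
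\end{theorem}

Nonzero degree also survives small perturbations of the map, which overcomes the difficulty in Subsection~\ref{ex:three}. At high signal strength, $D_k$ falls from a very large value to nearly $k$ as the $k$th lead grows from zero to a small constant. We build the DF itself into the perturbation, so that a zero of the perturbed map meets all the targets exactly.

\begin{theorem}\label{thm:path}
Assume (A) or (B), and let $\eps$ have a density, mean zero and identity covariance. Choose indices and signs as in Theorem~\ref{thm:tie}, and real numbers $d_k>k$ for $1\le k<s$. For every sufficiently large $R$ and every $\sigma>0$, there is a $\beta$ with support $S_s$, the chosen signs and $\|X\beta\|=R\sigma$ such that
\[
\DF(X\beta,\sigma^2,\BSR_k)=d_k\qquad\text{for all }1\le k<s .
\]
It can be chosen so that $S_k$ is the only best $k$-subset for $X\beta$ for each $k<s$, and so that $\Prob(\hat S_k=S_k\text{ for all }k<s)\to1$ as $R\to\infty$.
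\end{theorem}

The range $k<s$ cannot be extended. For $k\ge s$ the mean lies in $\M_k$, and the DF is at most $2n$ by Lemma~\ref{lem:basic}(i).

For Gaussian noise there is a converse, and we can measure the cost of a path. Given $d=(d_1,\dots,d_p)$ with $d_k>k$ for $k<p$, let $R^*(d)$ be the infimum of $\|X\beta\|/\sigma$ over all $\beta$ with DF path $d$, and put
\[
\Lambda(d)=\max_{k<p}d_k+\max_{k<p}\sqrt{\log_+\frac1{d_k-k}},\qquad \log_+t=\max(\log t,0).
\]

\begin{theorem}\label{thm:gauss}
Let $X$ have full column rank $p\ge2$, and let $\eps\sim N(0,I)$. As $\beta$ ranges over $\R^p$, the set of DF paths is exactly
\[
(1,\infty)\times(2,\infty)\times\dots\times(p-1,\infty)\times\{p\}.
\]
There are constants $c,C>0$, depending only on $X$, such that every such path satisfies
\[
c\,\Lambda(d)\le1+R^*(d)\le C\,\Lambda(d).
\]
\end{theorem}

Theorems~\ref{thm:tie} and~\ref{thm:path} are proved in Appendices A and B, and Theorem~\ref{thm:gauss} in Appendix~C.

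\begin{remark}
Let $X$ have full column rank. Different orderings and signs in Theorem~\ref{thm:path} give different coefficient vectors. Hence each path above the diagonal is attained by at least $2^pp!$ vectors $\beta$ at every sufficiently large signal strength. Taking $d_1,\dots,d_{p-1}$ in $(p-1,p+1)$ shows also that the DF can rank the $p$ subset sizes in any of the $p!$ possible orders.
\end{remark}

\begin{remark}
Consider the least squares fit to $y\in\R^n$, $n\ge3$, by a piecewise constant sequence with at most $k$ jumps. It is the sample mean plus the $\BSR_k$ fit on the $n-1$ centered step functions, which are linearly independent. Its DF is therefore $1+D_k(\mu/\sigma)$. Theorem~\ref{thm:path} with positive signs shows that any values greater than $k+1$, for $1\le k\le n-2$, are attained together at some strictly increasing mean.
\end{remark}

\section{Discussion}

For linearly independent predictors and Gaussian noise, the set of possible DF paths does not depend on the design. Apart from $d_k>k$ for $k<p$ and $d_p=p$, nothing holds for all signals. In particular, no condition on the correlations among the predictors can restore monotonicity, unimodality, or a bound on the DF at one size in terms of the others. Any such statement needs an assumption on $\beta$.

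The last assertion of Theorem~\ref{thm:path} strengthens the warning of \citet{JFH} against reading DF as complexity. In our examples, best subset regression agrees with ordinary least squares on a fixed nested sequence of models, with probability tending to one. That procedure has path $1,2,3,\dots$. The whole excess $d_k-k$, whatever its shape, comes from rare events on which the fit jumps a long way.

The results have limits. The proof does not give a formula for $\beta$, and the constants in Theorem~\ref{thm:gauss} are not explicit. The prescribed sizes are those below the true support size, as they must be. We have not treated forward stepwise regression, which is not a projection onto a fixed set in general. Finally, we do not know whether, under Gaussian noise, $d_1,\dots,d_{n-1}$ can be prescribed for every design of rank $n<p$. If they can, Proposition~\ref{prop:ico} shows that the signal must sometimes grow exponentially in the square of the DF, whereas linear growth suffices under full column rank.

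\begin{thebibliography}{99}

\bibitem[Bunt(1934)]{Bunt}
Bunt, L. N. H. (1934). \emph{Bijdrage tot de theorie der convexe puntverzamelingen}. PhD thesis, Groningen.

\bibitem[Chen et~al.(2021)]{CMBK}
Chen, L., Min, Y., Belkin, M., and Karbasi, A. (2021). Multiple descent: design your own generalization curve. \emph{Advances in Neural Information Processing Systems}, 34.

\bibitem[Deimling(1985)]{Deimling}
Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer.

\bibitem[Efron(1986)]{Efron}
Efron, B. (1986). How biased is the apparent error rate of a prediction rule? \emph{Journal of the American Statistical Association}, 81:461--470.

\bibitem[Ellis(2013)]{Ellis}
Ellis, S. P. (2013). Singularity of data analytic operations. arXiv:1307.7624.

\bibitem[Greenbaum et~al.(1996)]{GPS}
Greenbaum, A., Pt\'ak, V., and Strako\v{s}, Z. (1996). Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM Journal on Matrix Analysis and Applications}, 17:465--469.

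\bibitem[Hansen and Sokol(2014)]{HS}
Hansen, N. R. and Sokol, A. (2014). Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997.

\bibitem[Janson et~al.(2015)]{JFH}
Janson, L., Fithian, W., and Hastie, T. (2015). Effective degrees of freedom: a flawed metaphor. \emph{Biometrika}, 102:479--485. arXiv:1312.7851.

\bibitem[Kaufman and Rosset(2014)]{KR}
Kaufman, S. and Rosset, S. (2014). When does more regularization imply fewer degrees of freedom? Sufficient conditions and counterexamples. \emph{Biometrika}, 101:771--784.

\bibitem[Mikkelsen and Hansen(2018)]{MH}
Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54:819--841.

\bibitem[Motzkin(1935)]{Motzkin}
Motzkin, T. (1935). Sur quelques propri\'et\'es caract\'eristiques des ensembles convexes. \emph{Atti Accad. Naz. Lincei Rend.}, 21:562--567.

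\bibitem[Tibshirani(2015)]{Tib}
Tibshirani, R. J. (2015). Degrees of freedom and model search. \emph{Statistica Sinica}, 25:1265--1296.

\bibitem[Tibshirani and Rosset(2019)]{TR}
Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? \emph{Journal of the American Statistical Association}, 114:697--712.

\bibitem[Ye(1998)]{Ye}
Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. \emph{Journal of the American Statistical Association}, 93:120--131.

\end{thebibliography}

\section*{Appendix A: Proofs of Theorems~\ref{thm:tie} and~\ref{thm:path}}

Conditions (A) and (B) are unchanged by permuting the columns or changing their signs. So we may assume that $j_k=k$ and that all the chosen signs are positive. Under (B), any $n$ columns are independent by the definition of $\mathcal N_{n,p}$. Thus in both cases
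\begin{equation}\label{eq:gp}
\text{any $\min(n,p,2s-2)$ columns of $X$ are linearly independent.}
\end{equation}
In particular $x_1,\dots,x_s$ are independent.

We will use the following observation. If $v$ lies in the column space of $X$ and has a nonzero residual on a set $U$, then some column is not orthogonal to that residual, and adding it to $U$ strictly lowers the RSS.

\begin{lemma}\label{lem:distinct}
Assume \eqref{eq:gp}. Let $k<s$, and let $v\notin\M_k$ lie in the column space of $X$. If $S\ne T$ are both best $k$-subsets for $v$, then $P_Sv\ne P_Tv$.
\end{lemma}

\begin{proof}
Suppose $P_Sv=P_Tv$. The common residual is nonzero and orthogonal to $V_{S\cup T}$, so $\dim V_{S\cup T}<n$. We have $|S\cup T|\le\min(p,2s-2)$. If $|S\cup T|\ge n$, then \eqref{eq:gp} would give $\dim V_{S\cup T}=n$. Hence $|S\cup T|<n$, and these columns are independent by \eqref{eq:gp}. The common fit then lies in $V_S\cap V_T=V_{S\cap T}$. Since $|S\cap T|<k$, the observation above gives a $k$-subset with smaller RSS, a contradiction.
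\end{proof}

Let $\Delta=\{b\in\R^s:b_i\ge0,\ \sum_ib_i=1\}$. Its interior $\Delta^\circ$ and boundary $\partial\Delta$ are taken in the hyperplane $\sum_ib_i=1$. Define $u(b)=\sum_ib_ix_i/\|\sum_ib_ix_i\|$, and define the continuous map $f:\Delta\to[-1,1]^{s-1}$ by
\[
f_k(b)=\|P_{[k]}u(b)\|^2-\max_{|T|=k,\ T\ne[k]}\|P_Tu(b)\|^2,\qquad 1\le k<s.
\]
The maximum is over subsets of all $p$ predictors. Thus $[k]$ is a best $k$-subset for $u(b)$ if and only if $f_k(b)\ge0$, and is the only one if and only if $f_k(b)>0$.

Let $b\in\partial\Delta$ have support $S$, of size $j<s$. Then $u(b)\in V_S$. By independence of $x_1,\dots,x_s$, we have $u(b)\in V_{[j]}$ only if $S=[j]$. Therefore
\begin{equation}\label{eq:sign}
f_j(b)\ge0\ \text{ if }S=[j],\qquad f_j(b)<0\ \text{ if }S\ne[j].
\end{equation}

\begin{lemma}\label{lem:boundary}
Under (A) or (B), $f$ has no zero on $\partial\Delta$.
\end{lemma}

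\begin{proof}
Suppose $f(b)=0$ with $b\in\partial\Delta$. By \eqref{eq:sign}, the support of $b$ is $[j]$ for some $j<s$. Since $f_j(b)=0$, we have $u(b)\in V_{[j]}\cap V_T$ for some $T\ne[j]$ of size $j$.

Under (A) this intersection equals $V_{[j]\cap T}$, which does not contain $u(b)$ because $b_1,\dots,b_j$ are all nonzero. Under (B), note that $u(b)\notin V_{[j-1]}$, and that for each $i<j$ the set $[i]$ is one of at least two best $i$-subsets for $u(b)$. This is exactly the configuration excluded by the definition of $\mathcal N_{n,p}$ in Appendix~B.
\end{proof}

Fix $\eta$ with $0<\eta<\min_{b\in\partial\Delta}\|f(b)\|_\infty$. Then $\eta<1$, and
\[
K=\{b\in\Delta:f(b)\in[0,\eta]^{s-1}\}
\]
is a compact subset of $\Delta^\circ$.

\begin{lemma}\label{lem:degree}
For every continuous $\psi:\Delta\to[0,\eta]^{s-1}$ there is a $b\in K$ with $f(b)=\psi(b)$.
\end{lemma}

\begin{proof}
We use three properties of the Brouwer degree \citep[Chapter~1]{Deimling}. It is constant along homotopies that have no zero on the boundary. It is $\pm1$ for a homeomorphism with a zero in the interior. If it is nonzero, the map has a zero.

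Define $g$ on the hyperplane $\sum_ib_i=1$ by
\[
g_k(b)=\min_{i\le k}b_i-b_{k+1},\qquad1\le k<s.
\]
Given a value of $g$ and a value of $b_1$, these equations determine $b_2,\dots,b_s$ recursively and continuously. Adding a constant to $b_1$ adds it to every coordinate, so exactly one solution has sum one. Hence $g$ is a homeomorphism onto $\R^{s-1}$. Its only zero is the barycenter of $\Delta$, so $\deg(g,\Delta^\circ,0)=\pm1$.

Let $b\in\partial\Delta$ have support $S$ of size $j$. If $S=[j]$, then $g_j(b)>0$. If $S\ne[j]$, then $b_i=0$ for some $i\le j$, so $g_j(b)\le0$. Comparing with \eqref{eq:sign}, the $j$th coordinate of $(1-t)f(b)+tg(b)$ is nonzero for all $0<t<1$. Neither $f$ nor $g$ vanishes on $\partial\Delta$, so $\deg(f,\Delta^\circ,0)=\pm1$.

By the choice of $\eta$, the map $f-t\psi$ has no zero on $\partial\Delta$ for $0\le t\le1$. So $f-\psi$ has nonzero degree and has a zero. Any such zero lies in $K$.
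\end{proof}

For $b\in K$ and $k<s$, the set $[k]$ is a best $k$-subset for $u(b)$, and its residual is nonzero because $b_s>0$. So $u(b)\notin\M_k$, and Lemma~\ref{lem:distinct} applies. For each $T\ne[k]$ of size $k$, the points $b\in K$ at which $T$ is also a best subset form a compact set. There are finitely many pairs $(k,T)$, so there is a $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
\|P_{[k]}u(b)-P_Tu(b)\|\ge\gamma
\end{equation}
whenever $b\in K$, $k<s$ and $T\ne[k]$ is a best $k$-subset for $u(b)$. The constants $\eta$ and $\gamma$ do not depend on the noise or on the targets $d_k$.

\begin{proof}[Proof of Theorem~\ref{thm:tie}]
Apply Lemma~\ref{lem:degree} with $\psi=0$, and use \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
We first estimate $D_k(Ru(b))$ for $b\in K$ at the two extreme values of $f_k$. By \eqref{eq:gamma} and Lemma~\ref{lem:basic}(ii),
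\begin{equation}\label{eq:high}
f_k(b)=0\quad\Longrightarrow\quad D_k(Ru(b))\ge\kappa\gamma R.
\end{equation}
Suppose instead that $f_k(b)=\eta$. Let $v=Ru(b)+e$ with $\|e\|<\eta R/3$. For every $T\ne[k]$ of size $k$,
\[
v^T(P_{[k]}-P_T)v\ge\eta R^2-2R\|e\|-\|e\|^2>0 .
\]
So Lemma~\ref{lem:basic}(iii) applies with $\delta=\eta R/3$. On the event $\|\eps\|\ge\delta$ we have $R\le3\|\eps\|/\eta$, and hence
\begin{equation}\label{eq:low}
f_k(b)=\eta\quad\Longrightarrow\quad D_k(Ru(b))\le k+\omega(R),
\end{equation}
where
\[
\omega(R)=(1+3/\eta)\,\E\big[\|\eps\|^21\{\|\eps\|\ge\eta R/3\}\big].
\]
Since $\omega(R)\to0$, every sufficiently large $R$ satisfies
\begin{equation}\label{eq:R}
\kappa\gamma R>\max_{k<s}d_k\qquad\text{and}\qquad\omega(R)<\min_{k<s}(d_k-k).
\end{equation}

Fix such an $R$ and define
\[
\psi_k(b)=\min\Big\{\eta,\ \max\big\{0,\ f_k(b)+D_k(Ru(b))-d_k\big\}\Big\}.
\]
This map is continuous by Lemma~\ref{lem:basic}(i), so Lemma~\ref{lem:degree} gives a $b\in K$ with $f(b)=\psi(b)$. Consider any $k<s$. If $f_k(b)=0$, then $\psi_k(b)=0$ forces $D_k(Ru(b))\le d_k$, contrary to \eqref{eq:high} and \eqref{eq:R}. If $f_k(b)=\eta$, then $\psi_k(b)=\eta$ forces $D_k(Ru(b))\ge d_k$, contrary to \eqref{eq:low} and \eqref{eq:R}. Hence $0<\psi_k(b)=f_k(b)<\eta$. The truncation in $\psi_k$ is then inactive, and the equation $f_k(b)=\psi_k(b)$ says that
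\[
D_k(Ru(b))=d_k .
\]
Take $\beta$ to be the positive multiple of $b$, padded with zeros, for which $X\beta=\sigma Ru(b)$. It has the required support, signs and DF. Since $f_k(b)>0$, the set $[k]$ is the only best $k$-subset for $X\beta$.

It remains to prove the limit. Write $b_R$ for the solution just found, and put $u_R=u(b_R)$ and $y=Ru_R+\eps$. Fix $k<s$ and $T\ne[k]$ of size $k$. As $K$ is compact, it suffices to show that $\Prob(\hat S_k=T)\to0$ along any sequence $R\to\infty$ for which $b_R$ converges to some $b_*\in K$. Put $u_*=u(b_*)$.

If $T$ is not a best subset for $u_*$, the claim follows from $y/R\to u_*$. Otherwise $w=(P_T-P_{[k]})u_*$ is nonzero by \eqref{eq:gamma}. The variable
\[
W_R=\ip{\eps}{\pi_k(y)-RP_{[k]}u_R}
\]
is nonnegative by Lemma~\ref{lem:basic}(ii), and has mean $d_k$. On the event $\hat S_k=T$ it equals
\[
Z_R=R\ip{\eps}{(P_T-P_{[k]})u_R}+\|P_T\eps\|^2 .
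\]
Almost surely $\ip{\eps}{w}\ne0$, so $|Z_R|\to\infty$ almost surely. For any $L>0$, Markov's inequality gives
\[
\Prob(\hat S_k=T)\le\Prob(W_R>L)+\Prob(|Z_R|\le L)\le d_k/L+o(1).
\]
Letting $L\to\infty$ completes the proof.
\end{proof}

\section*{Appendix B: The Exceptional Designs}

Let $p>n\ge2$. Say that $X$ is in \emph{general position} if any $n$ of its columns are independent. Let $\mathcal B$ be the set of designs in general position for which there exist an integer $1\le j<n$, sets $T_i\ne[i]$ of size $i$ for $1\le i\le j$, and a vector $v$, such that
\begin{equation}\label{eq:bad}
\begin{gathered}
v\in V_{[j]}\cap V_{T_j},\qquad v\notin V_{[j-1]},\\
\text{$[i]$ and $T_i$ are both best $i$-subsets for $v$, for every $i<j$.}
\end{gathered}
\end{equation}
Here $V_{[0]}=\{0\}$. Let $\mathcal N_{n,p}$ consist of the designs not in general position, together with all images of $\mathcal B$ under permutations and sign changes of the columns.

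\begin{lemma}
The set $\mathcal N_{n,p}$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
It suffices to treat $\mathcal B$, which is semialgebraic and hence measurable. We will show that, for each $X$ in general position, the invertible $n\times n$ matrices $G$ with $GX\in\mathcal B$ form a null set. Fubini's theorem then gives an invertible $G$ for which $G^{-1}\mathcal B$ is null, so $\mathcal B$ is null.

Fix $X$ and one of the finitely many choices of $j,T_1,\dots,T_j$. From now on $V_S$ refers to $X$, so the corresponding subspace for $GX$ is $GV_S$. By general position, $V_{[j]}\ne V_{T_j}$, so their intersection has dimension at most $j-1$. If it is $\{0\}$, then \eqref{eq:bad} is impossible. Otherwise $j\ge2$, and the unit sphere $\Sigma$ of the intersection is a manifold of dimension at most $j-2$.

For invertible $G$, $z\in\Sigma$ and $i<j$, let $r_i$ and $t_i$ be the residuals of $Gz$ after projection onto $GV_{[i]}$ and $GV_{T_i}$. They are smooth functions of $(G,z)$. Let $O$ be the open set of pairs $(G,z)$ for which $r_1,\dots,r_{j-1}$ are independent and $r_i\ne t_i$ for all $i<j$. Define $F:O\to\R^{j-1}$ by
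\[
F_i(G,z)=\|r_i\|^2-\|t_i\|^2 .
\]

Suppose $GX$ satisfies \eqref{eq:bad}. After rescaling, $v=Gz$ with $z\in\Sigma$. Lemma~\ref{lem:distinct}, applied to $GX$ with $s=n$, gives $r_i\ne t_i$. The best RSS strictly decreases with the subset size as long as it is positive, so $\|r_1\|>\dots>\|r_{j-1}\|>0$. The vectors $r_1-r_2,\dots,r_{j-2}-r_{j-1},r_{j-1}$ are therefore nonzero. They are also mutually orthogonal, because the subspaces $GV_{[i]}$ are nested. So the $r_i$ are independent, and $(G,z)\in F^{-1}(0)$.

We claim that $0$ is a regular value of $F$. Replace $G$ by $(I+\tau H)G$. Since $\|r_i\|^2=\min_{a\in V_{[i]}}\|G(z-a)\|^2$, its derivative at $\tau=0$ is $2r_i^THr_i$, and similarly for $t_i$. So it is enough to show that the matrices $r_ir_i^T-t_it_i^T$ are linearly independent at each zero of $F$. Suppose that
\[
\sum_{l\in J}\lambda_lr_lr_l^T=\sum_{l\in J}\lambda_lt_lt_l^T ,
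\]
with $J$ nonempty and every $\lambda_l\ne0$. The range of the left side is the span of $\{r_l:l\in J\}$, which has dimension $|J|$. The range of the right side is contained in the span of the $|J|$ vectors $t_l$. The two spans are therefore equal.

Let $i=\min J$. Each $r_l$ with $l\in J$ is orthogonal to $GV_{[i]}$, and hence so is $t_i$. Since $Gz-r_i\in GV_{[i]}$,
\[
\ip{t_i}{r_i}=\ip{t_i}{Gz}=\|t_i\|^2=\|r_i\|^2 .
\]
This gives $t_i=r_i$, contrary to the definition of $O$, and proves the claim.

It follows that $F^{-1}(0)$ is empty or a smooth manifold of dimension at most $n^2+(j-2)-(j-1)=n^2-1$. Its projection onto the $G$ coordinate is null in $\R^{n^2}$, as required.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
The fit at $k=p$ is ordinary least squares, so $D_p=p$. Fix $k<p$, and let $\phi$ be the standard Gaussian density on $\R^n$. We use the representation
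\begin{equation}\label{eq:HS}
D_k(\mu)=k+\int\phi(v-\mu)\,\nu_k(dv),
\end{equation}
where $\nu_k$ is a nonnegative measure that does not depend on $\mu$ and is symmetric under $v\mapsto-v$. The representation is a case of Theorem~2 of \citet{HS}. We include a short derivation, which also shows the symmetry.

The function $h(v)=\frac12\max_{|S|=k}\|P_Sv\|^2$ is convex, with gradient $\pi_k$ almost everywhere. The function $h(v)-k\|v\|^2/(2n)$ is even, and is a maximum of finitely many harmonic polynomials. It is therefore subharmonic, and its distributional Laplacian is a symmetric nonnegative measure $\nu_k$. Now
\[
D_k(\mu)=-\int\ip{\nabla\phi(v-\mu)}{\nabla h(v)}\,dv ,
\]
and integration by parts gives \eqref{eq:HS}. To justify this step, multiply $\phi(\cdot-\mu)$ by smooth compactly supported cutoffs that increase to one and whose gradients tend uniformly to zero. Dominated convergence applies on one side, because $\|\nabla h(v)\|\le\|v\|$, and monotone convergence applies on the other.

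By the symmetry of $\nu_k$,
\[
D_k(\mu)-k=e^{-\|\mu\|^2/2}\int\cosh\ip{\mu}{v}\,\phi(v)\,\nu_k(dv)\ge e^{-\|\mu\|^2/2}\,\big(D_k(0)-k\big).
\]
Moreover $D_k(0)=\E\max_{|S|=k}\|P_S\eps\|^2>k$, since there are at least two subsets and the variables $\|P_S\eps\|^2$ have mean $k$ and are almost surely distinct. So there is a $c_0\in(0,1]$, depending only on $X$, such that
\begin{equation}\label{eq:floor}
D_k(\mu)-k\ge c_0\,e^{-\|\mu\|^2/2}\qquad\text{for all $\mu$ and all $k<p$}.
\end{equation}
Every path therefore lies in the stated set. Theorem~\ref{thm:path} with $s=p$ shows that every point of the set is attained.

For the lower bound on $R^*(d)$, let $\mu$ have path $d$, and put $R=\|\mu\|$. Since $0\in\M_k$, Lemma~\ref{lem:basic}(i) gives $d_k\le2n+\sqrt nR$. By \eqref{eq:floor},
\[
\log_+\frac1{d_k-k}\le\frac{R^2}2+\log\frac1{c_0}.
\]
Together these bound $\Lambda(d)$ by a constant multiple of $1+R$.

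For the upper bound, $\E[\|\eps\|^2e^{\|\eps\|^2/4}]$ is finite, so $\omega(R)\le C_0e^{-\eta^2R^2/36}$ with $C_0$ depending only on $X$. Since $\Lambda(d)>1$, both conditions in \eqref{eq:R} hold at $R=C_1\Lambda(d)$, for a sufficiently large $C_1$ depending only on $X$. Thus $1+R^*(d)\le(1+C_1)\Lambda(d)$.
\end{proof}

\end{document}
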